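\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\opt}{\mathit{opt}}

\title{A Short Proof of the $7/9$-Approximation for the Maximum Traveling Salesman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paluch, Mucha and M\k{a}dry showed that the symmetric maximum traveling salesman problem with nonnegative weights has a deterministic combinatorial $\frac79$-approximation algorithm running in time $O(n^3)$. We give a short proof that uses one cycle cover, one matching and no edge coloring. Our algorithm has ratio at least $\frac{25}{32}-\frac{3}{8n}$, which is at least $\frac79$ for $n\ge108$. Instances with fewer vertices are solved exactly.
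\end{abstract}

\section{Introduction}

An instance of the Symmetric Maximum Traveling Salesman Problem (Max TSP) is a complete undirected graph $G=(V,E)$ on $n\ge3$ vertices with nonnegative edge weights $w$. The task is to find a tour, that is, a Hamiltonian cycle, of the largest possible weight $\opt$. Fisher, Nemhauser and Wolsey \cite{FNW} obtained the approximation ratio $\frac23$ in 1979, and Serdyukov \cite{Ser} obtained $\frac34$ in 1984. Hassin and Rubinstein \cite{HR} reached every ratio below $\frac{25}{33}$ in expectation, and Chen, Okamoto and Wang \cite{COW} reached the asymptotic ratio $\frac{61}{81}$ deterministically. Paluch, Mucha and M\k{a}dry \cite{PMM} then gave a deterministic combinatorial $\frac79$-approximation running in time $O(n^3)$. The best ratio we know of is $\frac45$, due to Dudycz, Marcinkowski, Paluch and Rybicki \cite{DMPR}.

\medskip\noindent
{\bf Related work} In the asymmetric problem, the $\frac23$-approximation of Kaplan, Lewenstein, Shafrir and Sviridenko \cite{KLSS} was given a much simpler, matching-based proof by Paluch, Elbassioni and van Zuylen \cite{PEZ}. Recently M\"omke \cite{Mom} showed that a heaviest cycle cover without triangles can be found in polynomial time. Opening the cycles of such a cover guarantees the ratio $\frac34$; we do not use this result.

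\medskip\noindent
{\bf Our results} We give a new proof of the approximation theorem of \cite{PMM}.

\begin{theorem}\label{main}
Max TSP has a deterministic combinatorial $\frac79$-approximation algorithm running in time $O(n^3)$.
\end{theorem}

A {\bf cycle cover} is a set of vertex-disjoint cycles, each of length at least $3$, that cover $V$. For a cycle $c$ of a cycle cover $C$, let $\ell_c$ be the weight of its lightest edge, and let $\ell(C)=\sum_c\ell_c$. A {\bf linear forest} is a set of edges forming vertex-disjoint paths. It can always be completed to a tour without losing weight. The work lies in the following statement, proved in Sections \ref{upper}--\ref{cycles}.

\begin{theorem}\label{forest}
Given an instance of Max TSP and a cycle cover $C$, we can compute deterministically, in time $O(n^3)$, a linear forest $F$ with
\[
w(F)\ \ge\ \frac{n-1}{2n}\,\opt+\frac5{24}\,w(C)+\frac13\,\ell(C).
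\]
\end{theorem}

The only outside result we need is that a maximum weight matching and a maximum weight cycle cover of an $n$-vertex graph can be computed by deterministic combinatorial algorithms in time $O(n^3)$ (see \cite{Gab}).

\begin{proof}[Proof of Theorem \ref{main}]
Take a cycle cover $C$ of maximum weight. Since a tour is a cycle cover, $w(C)\ge\opt$. Removing a lightest edge from each cycle leaves a linear forest of weight $w(C)-\ell(C)$. The heavier of this forest and $F$ weighs at least
\[
\frac34\,w(F)+\frac14\bigl(w(C)-\ell(C)\bigr)
\ \ge\ \frac{3(n-1)}{8n}\,\opt+\frac{13}{32}\,w(C)
\ \ge\ \Bigl(\frac{25}{32}-\frac{3}{8n}\Bigr)\opt .
\]
As $\frac{25}{32}-\frac79=\frac1{288}$, this is at least $\frac79\opt$ for $n\ge108$. For $n<108$ we find an optimal tour by exhaustive search, in time bounded by an absolute constant.
\end{proof}

The proofs in \cite{PMM,DMPR} construct multigraphs from a $b$-matching with gadgets, and then color their edges so that each color class is a linear forest. Most of their case analysis goes into the coloring. We avoid both steps, so the two intermediate theorems of \cite{PMM} on $4$-regular multigraphs are neither used nor reproved. We do not reach the ratio $\frac45$ of \cite{DMPR}. Also, unlike \cite{PMM}, we treat small instances separately, at a constant but impractical cost.

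Our forest $F$ is a matching enlarged by edges of $C$. This plan and Fact \ref{three} below are Serdyukov's \cite{Ser}. Breaking each cycle at a random added edge comes from \cite{HR}, and copies of vertices of short cycles appear in the gadgets of \cite{PMM}. What we add is a choice of weights for the matching that anticipates the edges of $C$ to be added later.

\section{Upper bound}\label{upper}

Fix the cycle cover $C$. Its cycles of length $4$ are called {\bf squares}. The {\bf excess} of an edge $e$ of a cycle $c$ of $C$ is $x(e)=w(e)-\ell_c\ge0$. Weights and excesses of sets of edges are defined by summation. An edge of $c$ added to a matching brings $\ell_c$ plus its excess, and we account for the two parts separately.

To collect excess, we group the edges of $C$ into pairs and will try to add one edge of each pair.

\begin{definition}
Let $c$ be a cycle of $C$.
\begin{itemize}
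\item Suppose $c$ is not a square. If its length is odd, set aside one lightest edge. Split the remaining edges into {\bf pairs} of consecutive edges.
\item If $c$ is a square, name its vertices $v_0,v_1,v_2,v_3$ in cyclic order so that $v_3v_0$ is a lightest edge and $w(v_0v_1)\le w(v_2v_3)$. The only pair of $c$ is $\{v_1v_2,v_2v_3\}$. We call $v_0$ the {\bf root} of $c$, and $v_0v_1,v_0v_2,v_0v_3$ its {\bf spokes}. Put $g_c=v_0v_1$ and $b_c=w(g_c)/6$.
\end{itemize}
Write each pair as $p=\{e_p,f_p\}$ with $x(e_p)\ge x(f_p)$, and put $\delta_p=\frac12(x(e_p)-x(f_p))$. If $p$ lies on a square, let $D_p$ be the edge set of the triangle spanned by $e_p$ and the root. Otherwise let $D_p=\{e_p\}$.
\end{definition}

A matching that uses an edge of $D_p$ may force us to take $f_p$ instead of $e_p$, so we charge it $\delta_p$. Squares need more, because one added edge per square gives only the ratio $\frac34$. We therefore charge for spokes, which may prevent a second edge, and reward an isolated root, which guarantees one.

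\begin{definition}
The graph $G'$ with weights $w'$ is obtained from $G$ as follows.
\begin{itemize}
\item For each pair $p$, subtract $\delta_p$ from the weight of every edge of $D_p$.
\item For each square $c$, also subtract $b_c$ from the weight of every spoke.
\item For each square $c$, add a copy $r_c$ of its root, adjacent only to the vertices of $c$, with
\[
w'(r_cv_0)=2b_c,\qquad w'(r_cv_i)=w(v_0v_i)-b_c\quad(i=1,2,3).
\]
\end{itemize}
Let $M$ be a matching of $G'$, not necessarily perfect, of maximum weight $w'(M)$.
\end{definition}

\begin{lemma}\label{matching}
$2w'(M)\ge\frac{n-1}{n}\,\opt-\sum_p\delta_p$.
\end{lemma}

\begin{proof}
Let $T$ be an optimal tour. For each square $c$ that has a spoke in $T$, select one such spoke $v_0v_i$, taking it from the triangle $D_p$ of $c$ if possible, and replace it by the path $v_0,r_c,v_i$. We obtain a cycle $T'$ of $G'$. Every edge of $T$ has a counterpart in $T'$, either itself or $r_cv_i$, whose weight is the original weight less some charges.

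The charge $b_c$ occurs at most twice, since $T$ has two edges at the root. If it occurs at all, it is repaid by the edge $v_0r_c$ of weight $2b_c$. The charge $\delta_p$ occurs at most once. Indeed, if $D_p$ is a triangle, then $T$ contains at most two of its edges, and if it contains two, one of them has been replaced. Hence $w'(T')\ge\opt-\sum_p\delta_p$.

Remove from $T'$ the counterpart of a lightest edge of $T$. Its weight is at most $\opt/n$. What remains is a path, which splits into two matchings of $G'$.
\end{proof}

\section{Building a heavy tour}\label{heavy}

We regard a vertex not touched by a linear forest as a one-vertex path. A vertex is {\bf free} if its degree in the forest is at most $1$. Two distinct vertices are {\bf linked} if they are the ends of one path. A new edge can be added to a linear forest exactly when its ends are free and not linked. Since a vertex is linked to at most one other vertex, we have

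\begin{fact}\label{three}
If $t,u,v$ are distinct free vertices of a linear forest, then $tu$ or $uv$ is a new edge that can be added to it.
\end{fact}

Let $L\subseteq E$ be obtained from $M$ by dropping the edges $r_cv_0$ and replacing every other edge $r_cv_i$ by the spoke $v_0v_i$. No spoke is obtained twice, because $M$ has at most one edge at $v_i$.

\begin{lemma}\label{shape}
$L$ is a linear forest in which all vertices other than roots are free. If two vertices of the same cycle $c$ of $C$ are linked in $L$, then their path is a single edge or consists of two spokes of $c$.
\end{lemma}

\begin{proof}
All degrees are at most $2$. A vertex of degree $2$ is a root, and one of its edges is a spoke leading to a vertex of degree $1$. Thus there are no cycles, and a path has at most two inner vertices. If it has two, its ends lie in two different squares. If it has one, this is the root of a square containing an end of the path. The other end lies in that square only if both edges are spokes.
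\end{proof}

\subsection{Candidate edges}

We form a set $W$ of edges of $C$. From each pair $p$ we put $e_p$ into $W$, unless the ends of $e_p$ are linked in $L$, in which case we put in $f_p$.

The second case occurs only if $M$ meets $D_p$. Indeed, by Lemma \ref{shape}, either $e_p\in L$, and then $e_p\in M$ since it is not a spoke, or $L$ contains both spokes of $D_p$, and at most one of them comes from an edge at $r_c$. So the edge $e$ chosen from $p$ satisfies
\begin{equation}\label{pick}
\tfrac12x(e)+\delta_p\,|M\cap D_p|\ \ge\ \tfrac12x(e_p).
\end{equation}

A square $c$ may contribute one more edge to $W$, according to its type.
\begin{description}
\item[Type 1:] $L$ contains a spoke of $c$. We add nothing.
\item[Type 2:] $r_cv_0\in M$, so the root is isolated in $L$. We add $g_c$.
\item[Type 3:] $c$ is not of type 1 or 2, and $x(g_c)\ge\ell_c/2$. We add $g_c$.
\item[Type 4:] $c$ is not of type 1 or 2, and $x(g_c)<\ell_c/2$. We add the edge of $c$ opposite to the one chosen from its pair.
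\end{description}
The construction has three properties.
\begin{enumerate}
\item[(a)] {\it The root of a square of type 2, 3 or 4 is free in $L$ and is not linked to a vertex of that square.} This follows from Lemma \ref{shape}, as $L$ has no spoke of the square.
\item[(b)] {\it The ends of every edge of $W$ are free and not linked in $L$.} For the chosen edges, use Fact \ref{three} and the fact that pairs do not touch roots. For the others, use (a).
\item[(c)] {\it Every component of $W$ is a path with one or two edges.} A square has at most two edges in $W$. On any other cycle, each chosen edge is adjacent to its unchosen partner.
\end{enumerate}
From these properties we derive the next lemma in Section \ref{cycles}.

\begin{lemma}\label{half}
Let $S$ be the set of squares of type 4. In time $O(n^2)$ we can deterministically find $A\subseteq W$ such that $L\cup A$ is a linear forest and
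\[
x(A)+\sum_{c\in S:\ |A\cap c|=2}\ell_c\ \ge\ \frac12\,x(W)+\frac14\sum_{c\in S}\ell_c .
\]
\end{lemma}

\subsection{The forest and its weight}

Starting from $L\cup A$, go through the edges of $C$ and add each one that can be added. The result is our forest $F$. No further edge of $C$ can be added to it, so by Fact \ref{three} no three consecutive vertices of a cycle of $C$ are free in $F$. Let $n_c$ be the number of edges of $c$ in $F\setminus L$, and let $|c|$ be the length of $c$.

\begin{lemma}\label{count}
Every cycle $c$ of $C$ has $n_c\ge\lceil|c|/4\rceil$. A square of type 2 has $n_c\ge2$.
\end{lemma}

\begin{proof}
Every cycle has three consecutive vertices that are free in $L$, so $n_c\ge1$. If $c$ is not a square, delete its $n_c$ added edges. This cuts $c$ into $n_c$ paths whose inner vertices are free in $F$. Each path therefore has at most four vertices, and $|c|\le4n_c$.

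Suppose that a square of type 2 received just one edge. If this edge contains $v_0$, then $v_0$ and the two vertices outside the edge are three consecutive free vertices. Otherwise $v_0$ is still isolated and can be joined to whichever of $v_1,v_3$ lies outside the edge. Both cases are impossible.
\end{proof}

\begin{lemma}\label{gain}
$\displaystyle w(F)\ \ge\ w'(M)+\frac12\sum_p x(e_p)+\sum_c\Bigl\lceil\frac{|c|}4\Bigr\rceil\ell_c+\sum_{c\text{ a square}}b_c$.
\end{lemma}

\begin{proof}
We have $w(F)\ge w(L)+x(A)+\sum_c n_c\ell_c$. By Lemmas \ref{half} and \ref{count},
\[
w(F)\ \ge\ w(L)+\frac12\,x(W)+\sum_c\Bigl\lceil\frac{|c|}4\Bigr\rceil\ell_c
+\sum_{c\text{ of type 2}}\ell_c+\frac14\sum_{c\text{ of type 4}}\ell_c .
\]
Undoing the charges and rewards gives
\[
w(L)\ \ge\ w'(M)+\sum_p\delta_p\,|M\cap D_p|+\sum_{c\text{ of type 1}}b_c-\sum_{c\text{ of type 2}}2b_c .
\]
By (\ref{pick}), the terms with $\delta_p$ and the edges chosen from pairs together contribute at least $\frac12\sum_px(e_p)$. It remains to check that the other terms belonging to a square $c$ give at least $b_c=\frac16(\ell_c+x(g_c))$.
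\begin{itemize}
\item Type 1 gives $b_c$.
\item Type 2 gives $\ell_c+\frac12x(g_c)-2b_c\ge3b_c-2b_c=b_c$.
\item Type 3 gives $\frac12x(g_c)\ge b_c$, since $\ell_c\le2x(g_c)$.
\item Type 4 gives at least $\frac14\ell_c\ge b_c$, since $x(g_c)<\ell_c/2$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{forest}]
Since $x(e_p)-\delta_p=\frac12x(p)$, Lemmas \ref{matching} and \ref{gain} yield
\[
2w(F)\ \ge\ \frac{n-1}{n}\,\opt+\frac12\sum_p x(p)+2\sum_c\Bigl\lceil\frac{|c|}4\Bigr\rceil\ell_c+2\sum_{c\text{ a square}}b_c .
\]
It suffices to show that a cycle $c$ of length $k$ contributes to the three sums at least
\[
\frac5{12}\,w(c)+\frac23\,\ell_c=\frac5{12}\,x(c)+\frac{5k+8}{12}\,\ell_c .
\]
If $k\ne4$, then the pairs contain all the excess of $c$, and the contribution is $\frac12x(c)+2\lceil k/4\rceil\ell_c$. This is enough, because $(5k+8)/12$ is at most $2$ for $k=3$, at most $4$ for $5\le k\le8$, and at most $k/2$ for $k\ge8$. A square contributes
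\[
\frac12\,x(v_1v_2)+\frac12\,x(v_2v_3)+\frac13\,x(v_0v_1)+\frac73\,\ell_c\ \ge\ \frac5{12}\,x(c)+\frac73\,\ell_c ,
\]
where we used $x(v_2v_3)\ge x(v_0v_1)$ and $x(v_3v_0)=0$.

The graph $G'$ has at most $5n/4$ vertices, so $M$ is found in time $O(n^3)$. All other steps take time $O(n^2)$.
\end{proof}

\section{Eliminating cycles}\label{cycles}

\begin{proof}[Proof of Lemma \ref{half}]
Let $J$ contain one edge of largest excess from each component of $W$. Then $J$ is a matching. By (b), $L\cup J$ consists of vertex-disjoint paths and cycles, and each of its cycles has at least two edges of $J$. From each cycle delete one edge of $J$, chosen uniformly at random and independently of the other cycles. A linear forest remains, and every edge of $J$ survives with probability at least $\frac12$.

Next consider in turn the two-edge components of $W$ whose edge in $J$ was deleted. The three vertices of such a component are still free, because components are vertex-disjoint. So by Fact \ref{three} we can add one of its two edges. Let $A$ consist of these edges and the surviving edges of $J$. Then $L\cup A$ is a linear forest.

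For $e\in J$, let $y(e)\le x(e)$ be the excess of the other edge in its component of $W$, or $0$ if there is none. By (c), $x(W)=\sum_{e\in J}(x(e)+y(e))$. A square of $S$ has two opposite edges in $W$, so both belong to $J$. Let $S'\subseteq S$ be the set of squares in which both survive. The left side of the required inequality is at least
\[
\Phi=\sum_{e\in J\text{ surviving}}x(e)+\sum_{e\in J\text{ deleted}}y(e)+\sum_{c\in S'}\ell_c .
\]
The first two sums together have expectation at least $\frac12x(W)$.

We claim that every $c\in S$ lies in $S'$ with probability at least $\frac14$. If its two edges are not on a common cycle of $L\cup J$, they survive independently and the claim holds. Otherwise follow their common cycle from the root of $c$ along $L$. By (a), this path of $L$ ends outside $c$, and there the cycle continues with a third edge of $J$. Both edges of $c$ then survive with probability at least $\frac13$. Hence
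\[
\mathbb{E}[\Phi]\ \ge\ \frac12\,x(W)+\frac14\sum_{c\in S}\ell_c .
\]

To make the construction deterministic, treat the cycles of $L\cup J$ one at a time, and in each delete the edge of $J$ that maximizes the conditional expectation of $\Phi$. This expectation never decreases. Each of the $O(n)$ terms of $\Phi$ depends on at most two cycles, and its conditional expectation can be computed in constant time. At most $n$ edges are tried in total, so the procedure takes time $O(n^2)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{COW} Z.-Z. Chen, Y. Okamoto, L. Wang. Improved deterministic approximation algorithms for Max TSP. {\it Information Processing Letters} 95 (2005), 333--342.

\bibitem{DMPR} S. Dudycz, J. Marcinkowski, K. Paluch, B. Rybicki. A $4/5$-approximation algorithm for the maximum traveling salesman problem. {\it IPCO 2017}. arXiv:1512.09236.

\bibitem{FNW} M. L. Fisher, G. L. Nemhauser, L. A. Wolsey. An analysis of approximations for finding a maximum weight Hamiltonian circuit. {\it Operations Research} 27 (1979), 799--809.

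\bibitem{Gab} H. N. Gabow. An efficient reduction technique for degree-constrained subgraph and bidirected network flow problems. {\it STOC 1983}, 448--456.

\bibitem{HR} R. Hassin, S. Rubinstein. Better approximations for max TSP. {\it Information Processing Letters} 75 (2000), 181--186.

\bibitem{KLSS} H. Kaplan, M. Lewenstein, N. Shafrir, M. Sviridenko. Approximation algorithms for asymmetric TSP by decomposing directed regular multigraphs. {\it Journal of the ACM} 52 (2005), 602--626.

\bibitem{Mom} T. M\"omke. Weighted triangle-free 2-matchings. arXiv:2612.28292, 2026.

\bibitem{PEZ} K. Paluch, K. Elbassioni, A. van Zuylen. Simpler approximation of the maximum asymmetric traveling salesman problem. {\it STACS 2012}, 501--506.

\bibitem{PMM} K. Paluch, M. Mucha, A. M\k{a}dry. A $7/9$-approximation algorithm for the maximum traveling salesman problem. {\it APPROX--RANDOM 2009}, LNCS 5687, 298--311. arXiv:0812.5101.

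\bibitem{Ser} A. I. Serdyukov. An algorithm with an estimate for the traveling salesman problem of the maximum (in Russian). {\it Upravlyaemye Sistemy} 25 (1984), 80--86.

\end{thebibliography}
\end{document}
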